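# Safe Frontier Pruning under Adaptive Evaluator Bias at Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning a search frontier is irreversible, and the evaluator that guides it may be biased. Qian, Chen, Sun and Wang (2026) allow a bias of size at most $L$ that can change with the history. They show that candidates more than $4L+\varepsilon$ below the optimum can be deleted safely, at a cost that carries the logarithm of the frontier size and the logarithm of an inverse gap. We determine the optimal total cost, under the same assumption and safety requirement. Pruning to resolution $\gamma$ takes $\Theta(H[\log(s/\delta)+\mathrm{Ent}])$ evaluations. Here $H$ is the sum of the inverse squared excess gaps, truncated at $\gamma$, $\mathrm{Ent}$ is their gap entropy, and $s$ counts only the candidates within $4L+\varepsilon+\gamma$ of the optimum. One algorithm attains the bound without knowing these quantities, and the lower bound holds separately for each profile of truncated gaps. We also extend the recent gap-entropy bound for best-arm identification from independent rewards to adaptive bias, down to the threshold $2L$. Finally, for pruning to a prescribed width $k$, we show that changing bias can cost a factor of order $k$ more than any fixed bias.

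## 1 Introduction

Search guided by a language model scores candidate continuations and discards those that look poor. Repeating an evaluation reduces its noise but leaves its bias. Two questions follow: which candidates can be discarded safely, and how many evaluations does this take?

Qian et al. (2026) study a frontier of $M$ candidates whose scores have bias at most $L$ and $\sigma^2$-sub-Gaussian noise. Their interval rule keeps every $\varepsilon$-optimal candidate with probability $1-\delta$. By their main theorem, it deletes a candidate with gap $\Delta_m$ after

$$
O\!\left(\frac{\sigma^2\,[\log(M/\delta)+\log((\Delta_m-4L)^{-2})]}{(\Delta_m-4L-\varepsilon)^2}\right)\tag{1}
$$

evaluations, provided $\Delta_m>4L+\varepsilon$. Their lower bounds contain neither $\log M$ nor the second logarithm, and they leave open the gaps between $2L$ and $4L+\varepsilon$.

If each bias were constant, this would be a bandit problem with shifted means. The model allows much more. A candidate that wins a screening round may score $2L$ lower when it is measured again. The evaluator may also wait until noise has hurt the best candidate and only then lower its rivals. The sharpest analyses for independent rewards rely on the absence of both effects.

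Our contributions are the following.

- **Upper bound:** We replace $\log M$ by the logarithm of the number of near-optimal candidates, and the second logarithm in (1) by the gap entropy (Theorem 1). The same method prunes to a prescribed width (Theorem 2) and identifies the best candidate whenever all gaps exceed $2L$ (Theorem 3).
- **Optimality:** Theorem 1 is tight up to a universal constant for each gap profile (Theorem 4). We also locate the exact thresholds for safe deletion and for PAC selection (Proposition 6).
- **Price of changing bias:** At a prescribed resolution, adaptive bias costs only a constant factor more than fixed bias. At a prescribed width $k$, the factor can be of order $k$ (Theorem 5).

## 2 Related Work

**Identification under bias.** Besides Qian et al. (2026), the closest work is that of Altschuler, Brunel and Malek (2019) on partially identifiable arms. They introduce effective gaps corresponding to $\Delta_m-2L$ and analyze successive elimination, which is optimal up to a logarithmic factor. Mukherjee et al. (2021) study means under contamination. Zierahn et al. (2026) allow shifting means with constant gaps. Here the observed gaps themselves may change.

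**Optimal bounds for independent rewards.** Chen and Li (2016) introduced gap entropy. After progress by Chen, Li and Qiao (2017), their conjectures were proved by Aronow, Kallus and Lopatto (2026) and by Yao, Zhao and Zhou (2026). These results bound the expected cost of finding a unique best arm from unbiased i.i.d. rewards. Their rate, in high-probability form, is the case $L=\varepsilon=0$, $k=1$ of Theorem 2. Mason et al. (2020) and Al Marjani et al. (2022) study finding all $\varepsilon$-optimal arms from i.i.d. rewards.

**Borrowed ideas.** Making error allowances proportional to work under a growing budget is due to Chen, Li and Qiao. Our initialization follows median elimination (Even-Dar et al., 2006), and our probe resembles quickest search (Lai et al., 2011). Lowering a test level only after a non-rejection comes from online multiple testing (Tian and Ramdas, 2021; Fischer et al., 2022). The entropy step of our lower bound is the argument of Aronow et al. and Yao et al. Its $\log s$ term parallels Kalyanakrishnan et al. (2012). Our additions are a certificate for the optimal value that trusts no single candidate, and an error account that the evaluator cannot exploit across restarts.

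## 3 Preliminaries

**Frontier and evaluator.** Candidates $m=1,\dots,M$ have values $\mu_m\in\mathbb R$. Fix an optimal candidate $m^*$, with value $\mu^*$, and put $\Delta_m=\mu^*-\mu_m$. A procedure evaluates surviving candidates one at a time and may delete them permanently. It knows $\sigma$, $L$ and $\varepsilon\ge0$. We use the model of Qian et al. unchanged.

**Assumption 1 (Bounded evaluator bias).** Given the history, a score $Y$ of candidate $m$ has conditional mean in $[\mu_m-L,\mu_m+L]$, and its centered residual is conditionally $\sigma^2$-sub-Gaussian.

The bias is *fixed* if each candidate's conditional mean is constant. A procedure is *safe* if, on every instance, with probability at least $1-\delta$ it never deletes an $\varepsilon$-optimal candidate. It is *PAC* if, with that probability, some $\varepsilon$-optimal candidate always survives. Throughout, $0<\delta\le1/32$, and $c,C$ denote positive universal constants.

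**Complexity of a frontier.** The *excess gap* of $m$ is $g_m=\Delta_m-4L-\varepsilon$. For a resolution $\gamma>0$, let $h_m$ be the least number in $\{1,2,4,\dots\}$ that is at least $\sigma^2/\max(g_m,\gamma)^2$. Define

$$
h=\max_m h_m,\qquad H=\sum_m h_m,\qquad H_v=\sum_{m:\,h_m=v}h_m,\qquad s=|\{m:g_m\le\gamma\}|,
$$

$$
\mathrm{Ent}=\sum_v\frac{H_v}{H}\log\frac{H}{H_v},\qquad
\Phi_\gamma(k)=H\Big[\log\frac k\delta+\mathrm{Ent}\Big].
$$

Note that $H\ge M$ and $H\ge sh$.

**Running example.** Suppose the interval rule is run to resolution $\gamma\le\sigma$ and all excess gaps are at most $\sigma$. The first logarithm in (1) alone then contributes order $H\log(M/\delta)$. Since $\mathrm{Ent}\le\log M$, the quantity $\Phi_\gamma(s)$ is never of larger order. If all $M-1$ suboptimal candidates have $g_m=2\gamma$, then $s=1$ and $\mathrm{Ent}\le\log2$. In that case $\Phi_\gamma(s)\asymp H\log(1/\delta)$, and both extra logarithms disappear.

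## 4 Methodology

### 4.1 A bar and a sweep

Rescale so that $\sigma=1$. Put $\alpha=\delta/20$, $\lambda=2L+\varepsilon$ and $\theta=\mu^*-L$. Assumption 1 gives four facts:

- Every conditional mean is at most $\mu^*+L$.
- Those of $m^*$ are at least $\theta$.
- Those of an $\varepsilon$-optimal candidate are at least $\mu^*+L-\lambda$.
- Those of any candidate $m$ are at most $\theta-\lambda-g_m$.

The algorithm maintains a *bar* $b$, which is a lower confidence bound on $\mu^*+L$. It deletes candidates whose scores are certifiably below $b-\lambda$. Every average uses fresh evaluations.

**Algorithm 1.**

**Init.** Let $S$ be a working copy of the survivors. In round $r=1,2,\dots$, evaluate each member of $S$ exactly $\lceil8\log(2^{r+2}/\alpha)\rceil$ times, and let $y_r$ be the $\lceil|S|/2\rceil$-th largest average. Stop if $|S|=1$; otherwise keep the top $\lceil|S|/2\rceil$ members in $S$. At the end set $b=\max_r y_r-1/2$.

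**Raise$(B,t)$.** Let $S$ be a working copy of the survivors. For $w=1,2,4,\dots$, run the following stage.

1. Put $K=|S|$, and return if $K=0$ or $Kw>B$. Otherwise put
$$D=w^{-1/2},\qquad \ell=\log\frac{B}{\alpha Kw},\qquad N=\lceil600w(K\ell+\log t)\rceil .$$
The *price* of the stage is $N+K\lceil8w\ell\rceil$. Return if it would bring the total price of this call above $B$.
2. *Probe.* Take the members of $S$ in turn. Evaluate each until its own sum of $Y-b-D/2$ falls below $-3\ell/D$. If the probe reaches $N$ evaluations in total, it ends and *passes*, and $b\leftarrow b+D/3$.
3. *Thin.* Evaluate each member $\lceil8w\ell\rceil$ times. Remove from $S$, but not from the frontier, those with average below $b-D/2$.

**Sweep$(B,t,\nu,x)$.** Test the survivors in index order, as follows.

1. The candidate's *position* $i$ is one plus the current number of survivors with smaller index. Its *level* is $a=\alpha/i^3$ if it has never been tested at position $i$, and $a=\alpha/(i^3t^2)$ otherwise.
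2. Evaluate it in blocks of sizes $n=1,2,4,\dots$ not exceeding $\nu$. If a block would bring the cost of the sweep above $B$, refuse it and return.
3. After a block of size $n$, let $V_n$ be the number of evaluations this sweep has spent on blocks of size $n$, including this one. Delete the candidate if
$$\text{block average}+\sqrt{\frac2n\log\frac{B}{aV_n}}<x .$$

**Main loop.** Run Init once. In epoch $t=1,2,\dots$, run Raise$(B_t,t)$ and then Sweep$(B_t,t,\nu_t,b-\lambda)$. The parameters $B_t,\nu_t$ are given in Section 4.2.

A long probe shows that the optimal value is high, however the evaluator spreads the high scores among candidates. In a sweep, one deletion gives every later candidate a new position. Restarts therefore lower the level only up to the first deletion.

*Proof: Appendix A.1.*

**Lemma 1 (The bar).**

(a) With probability at least $1-4\alpha$, we have $\theta-1\le b\le\mu^*+L$ at all times after Init.

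(b) Suppose Raise$(B,t)$ starts with $m^*$ surviving, $b\ge\theta-1$ and $B\ge C(\Phi_\gamma(1)+h\log t)$. With conditional probability at least $1-6\alpha$, it ends with $b\ge\theta-\gamma/2$.

*Proof: Appendix A.2.*

**Lemma 2 (The sweep).**

(a) Let $G$ be a fixed set of candidates whose conditional means are never below $y$. With probability at most $3\alpha$, the first deletion from $G$ is made by a sweep with $x\le y$.

(b) Suppose the survivors consist of at most $k$ *head* candidates, together with *tail* candidates having $g_m\ge\gamma$. Suppose also that $x\ge\theta-\lambda-\gamma/2$, $B\ge C\Phi_\gamma(k)$, and

$$
64h\log\frac{B(k+1)^3t^2}{\alpha h}\le\nu\le\frac{B}{4(k+1)}.\tag{2}
$$

With conditional probability at least $1-2\alpha$, Sweep$(B,t,\nu,x)$ deletes the whole tail.

### 4.2 Safe pruning

To prune to resolution $\gamma$, take $B_t=2^th$ and $\nu_t=64h\log(64^t/\alpha)$. The number $h$ is determined by $\gamma$. Leave the main loop after the first epoch with at most $B_t/\nu_t$ survivors. Then evaluate each survivor $\lceil\nu_t\rceil$ times, delete those whose average is more than $\lambda+\gamma/2$ below the largest, and stop.

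*Proof: Appendix A.3.*

**Theorem 1 (Pruning to a resolution).** Under Assumption 1, with probability at least $1-\delta$, this procedure keeps every $\varepsilon$-optimal candidate, deletes every candidate with $\Delta_m\ge4L+\varepsilon+\gamma$, and stops within

$$
C\,\Phi_\gamma(s)=C\,H\Big[\log\frac s\delta+\mathrm{Ent}\Big]
$$

evaluations.

One may instead prescribe a width $k<M$, which gives a safe substitute for top-$k$ pruning. Take $B_t=2^t$ and $\nu_t=B_t/(4(k+1))$, and stop once at most $k$ candidates survive. No resolution is supplied.

*Proof: Appendix A.3.*

**Theorem 2 (Pruning to a width).** This procedure is safe. If the $(k+1)$-th smallest excess gap $\gamma$ is positive, then with probability at least $1-\delta$ it keeps every $\varepsilon$-optimal candidate and stops within $C[\Phi_\gamma(k)+kh\log\log(16h)]$ evaluations.

### 4.3 Selection below the safe threshold

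If only one $\varepsilon$-optimal candidate has to survive, the threshold improves as well.

*Proof: Appendix A.4.*

**Theorem 3 (Selection).** Let $0\le\varepsilon\le2L$, and redefine $\lambda=2L-\varepsilon$ and $g_m=\Delta_m-4L+\varepsilon$. There is a PAC procedure, given only $\sigma,\delta,\lambda$, with the following property. If $\gamma=\min_{m\ne m^*}g_m>0$, then with probability at least $1-\delta$ it reduces the frontier to $\{m^*\}$ within $C[\Phi_\gamma(1)+h\log\log(16h)]$ evaluations.

For $\varepsilon=2L$ the relevant gaps are $\Delta_m-2L$, and the procedure does not need to know $L$. The iterated logarithm is unavoidable for an unknown gap, even with two unbiased candidates (Farrell, 1964).

## 5 Optimality

### 5.1 Matching lower bounds

*Proof: Appendix B.2.*

**Theorem 4 (Lower bound for each profile).**

(a) Fix $M$ numbers in $[\gamma,\sigma]$, of which $s\ge2$ equal $\gamma$. Take any safe procedure that prunes to resolution $\gamma$ with probability at least $1-\delta$. There is a Gaussian instance with fixed bias whose truncated gaps $\max(g_m,\gamma)$ are these numbers, in some order, and on which the procedure uses at least $c\,\Phi_\gamma(s)$ evaluations with probability at least $1/2$.

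(b) In the setting of Theorem 3, fix values with $0<g_m\le\sigma$ for all $m\ne m^*$. For every PAC procedure, under some labeling and fixed bias, reaching one survivor takes at least $c\,\Phi_\gamma(1)$ evaluations with probability at least $1/2$.

When $s=1$, part (a) applies after enlarging $\gamma$ to the smallest positive excess gap.

### 5.2 Changing bias can be strictly harder

*Proof: Appendix B.3.*

**Theorem 5 (Price of changing bias).** Consider one optimal candidate, $k-1$ further candidates with $\Delta_m=4L+\varepsilon$, and others with excess gaps in $[\gamma,\sigma]$, the smallest being $\gamma\le2L$. Let $\delta\le(8k)^{-3}$.

(a) For every safe procedure, under some labeling and admissible bias, reaching width $k$ takes at least $c\,\Phi_\gamma(k)\ge ckh\log(1/\delta)$ evaluations with probability at least $1/2$.

(b) If $M=k+1$, some safe procedure reaches width $k$ in $Ch\log(1/\delta)+O_{M,h}(1)$ expected evaluations, under every labeling and every fixed bias.

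Thus Theorem 2 is tight on these instances up to its iterated-logarithm term. The theorem also shows that Assumption 1 cannot be reduced to a bandit problem with shifted means.

### 5.3 Exact thresholds

*Proof: Appendix B.4.*

**Proposition 6.** For two candidates with gap $\Delta$, there is a fixed bias with the following properties. If $\Delta\le4L+\varepsilon$, every safe procedure deletes the worse candidate with probability at most $\delta$. If $\Delta<4L-\varepsilon$, the same holds for every PAC procedure.

For $\varepsilon\le2L$ and worst-case bias, the regimes are as follows.

| Gap | Consequence |
|---|---|
| $\varepsilon<\Delta\le2L$ | Identification is impossible (Qian et al.). |
| $2L<\Delta<4L-\varepsilon$ | Selection is possible with tolerance $2L$, but not with tolerance $\varepsilon$. |
| $4L-\varepsilon<\Delta\le4L+\varepsilon$ | PAC selection is possible, but safe deletion is not. |
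| $\Delta>4L+\varepsilon$ | Safe deletion is possible. |

**Limitations and scope.** Our bounds concern the total cost at one frontier for a prescribed resolution or width, whereas (1) is a per-candidate bound that needs neither. Excess gaps above $\sigma$ are treated as equal to $\sigma$. Theorem 4(a) takes the worst case over the locations of the $s$ near-optimal candidates. We do not show that the factor $k$ on the iterated logarithm in Theorem 2 is necessary. Constants are not optimized.

## 6 Conclusion

The cost of safe pruning under bounded bias is governed by the excess gaps, their entropy, and the number of near-optimal candidates. A union bound over the whole frontier is unnecessary, even against an evaluator that reacts to the entire history. Such an evaluator gains only a constant factor when the target is a resolution, but can gain an unbounded factor when the target is a width.

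## A Upper Bounds under Adaptive Bias

Take $\sigma=1$. We use two standard facts.

- If $n$ is chosen before a block begins, its average residual is at least $y>0$ with conditional probability at most $e^{-ny^2/2}$. The same bound holds for the lower tail.
- If the conditional probabilities of a sequence of events sum to at most $p$ on every path, their union has probability at most $p$.

### A.1 Proof of Lemma 1

**Initialization.** Init costs $O(M\log(1/\alpha))$. In round $r$, a given one-sided deviation of $1/2$ has probability at most $\alpha2^{-r-2}$. Markov's inequality and a sum over rounds give the following.

> **(I)** Fix a set $U$ whose conditional means never exceed $y$. With probability at least $1-\alpha$, in every round fewer than $|S|/4$ members of $U\cap S$ have average above $y+1/2$.

Taking $U$ to be all candidates shows that Init returns $b\le\mu^*+L$. With probability at least $1-\alpha$, every average of $m^*$ is at least $\theta-1/2$. In the last round containing $m^*$, the number $y_r$ is at least its average. Hence $b\ge\theta-1$.

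**Probes.** Every executed stage has $\ell\ge\log(1/\alpha)>6$ and price at least $Kw$. Within one call of Raise, therefore,

$$
\sum_{\text{stages}}e^{-\ell}=\frac\alpha B\sum_{\text{stages}}Kw\le\alpha.\tag{3}
$$

> **(P)** With conditional probability at least $1-e^{-\ell}/t^2$, the members with $\mu_m+L\le b+D/3$ together receive fewer than $N/2$ evaluations in the probe.

To prove (P), put $\eta=D/6$. For such a member, let $Z_n$ be its running sum and $\tau$ its number of evaluations. The increments have conditional mean at most $-\eta$, so $\exp(\eta Z_n+n\eta^2/2)$ is a supermartingale. On $\{\tau>n\}$ we have $\eta Z_n\ge-\ell/2$. Given the past, it follows that

$$
\Pr(\tau>n)\le\exp\big(\ell/2-n/(72w)\big).
$$

Thus $\tau$ is stochastically dominated by $1+72w(\ell/2+X)$, where $X$ is standard exponential. Consequently

$$
\mathbb E\,e^{\tau/(144w)}\le2e^{1/144+\ell/4}\le e^\ell .
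$$

Condition successively over at most $K$ members and apply Markov's inequality. The total reaches $144w(K\ell+\ell+2\log t)$ with probability at most $e^{-\ell}/t^2$. This number is less than $N/2$, which proves (P).

If a probe raises the bar above $\mu^*+L$, then every member satisfies the condition in (P), so the event in (P) has failed. By (3), this has total probability at most $\alpha\sum_t t^{-2}<2\alpha$. Part (a) follows.

**Progress of the bar.** Call $m$ *overdue* at stage $w$ if $g_m\ge\gamma$ and $4h_m\le w$. An overdue candidate has $g_m\ge2D$. We maintain the following invariant at the start of each stage:

$$
b\ge\theta-D,\qquad\text{and}\qquad m^*\in S\ \text{ or }\ b>\theta.\tag{4}
$$

It holds for $w=1$. While it holds, we exclude three events at each stage.

1. *We have $\theta\ge b+2D/3$, and the probe abandons $m^*$.* The increments for $m^*$ then have conditional mean at least $\eta$, so $e^{-2\eta Z_n}$ is a supermartingale. Ville's inequality bounds the probability by $e^{-\ell}$.
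2. *Thinning removes $m^*$ while $b\le\theta$.* This has probability at most $e^{-\ell}$.
3. *Thinning keeps more than a quarter of the overdue members.* Their conditional means are at most $\theta-2D\le b-D$, so each is kept with probability at most $e^{-\ell}$. Markov's inequality gives $4e^{-\ell}$.

By (3), these events have total probability at most $6\alpha$. Suppose none occurs. If $b<\theta-2D/3$, then $m^*\in S$ and the probe passes. In every case the stage ends with $b\ge\theta-2D/3\ge\theta-D/\sqrt2$, so (4) persists.

If $S$ becomes empty, then $b>\theta$. If stage $w=2h$ is completed, then $b\ge\theta-(4h)^{-1/2}\ge\theta-\gamma/2$. It remains to show that the stages $w\le2h$ fit in the budget.

**Cost.** For $w\le2h$, every $m$ with $4h_m\le w$ has $h_m<h$ and so is overdue. Each stage keeps at most a quarter of its overdue members. By induction, the size $K_w$ of $S$ at the start of stage $w$ satisfies

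$$
K_w\le\sum_m\min\{1,(4h_m/w)^2\},\qquad\text{so}\qquad
wK_w\le\sum_v4H_v\,2^{-|\log_2(w/4v)|}.\tag{5}
$$

In particular $wK_w\le4H\le B$. The function $\phi(z)=z\log(B/(\alpha z))$ is subadditive, and it is increasing on $[0,B]$. Hence

$$
\sum_{w\le2h}\phi(wK_w)\le\sum_v\sum_{d\in\mathbb Z}\phi(4H_v2^{-|d|})
\le CH\Big[\log\frac{B}{\alpha H}+\mathrm{Ent}\Big].
$$

The price of stage $w$ is at most $C(\phi(wK_w)+w\log t)$. The total price through any stage $w\le2h$ is therefore at most

$$
C\big[\Phi_\gamma(1)+H\log(B/H)+h\log t\big].
$$

This is at most $B$ when the constant in the hypothesis is large enough. ∎

### A.2 Proof of Lemma 2

**Part (a).** When $x\le y$, a block deletes a member of $G$ with conditional probability at most $aV_n/B$. The blocks of one test have distinct sizes, and $\sum_nV_n\le B$. So one test contributes at most $a$.

Over all epochs, the levels that one candidate uses at position $i$ sum to at most $\alpha\zeta(2)/i^3$. Until the first deletion from $G$, the $p$-th member of $G$ in index order has position at least $p$. The total probability is thus at most

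$$
\alpha\zeta(2)\sum_{p\ge1}\sum_{i\ge p}i^{-3}=\alpha\zeta(2)^2<3\alpha .
$$

**Part (b).** Follow the sweep until it ends, a block is refused, or a tail candidate survives its largest permitted block. Up to that moment all positions are at most $k+1$. Positions never increase, so after any deletion all later candidates are tested at new positions. Hence every tail candidate except the first has level at least

$$a_0=\alpha/(k+1)^3,$$

and the first has level at least $a_0/t^2$.

Call a block on a tail candidate $m$ *long* if $n\ge32h_m\log(B/(aV_n))$. Its confidence radius is then at most $g_m/4$. The conditional means of $m$ are at most $\theta-\lambda-g_m\le x-g_m/2$. So a long block fails to delete $m$ with conditional probability at most $e^{-n/(32h_m)}$.

*No tail candidate survives its test.* The largest permitted block has $n>\nu/2$ and $V_n\ge n\ge h$. By (2) it is long, and it fails with probability at most

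$$
(\alpha h/B)^{h/h_m}\le\alpha h_m/B .
$$

Here we used $z^u\le z/u$ for $u\ge1$ and $0<z\le1/e$. The sum over $m$ is at most $\alpha$.

*No block is refused.* For each $v$ with $H_v>0$, put $n_v=32v\log(32H/(a_0H_v))$. Consider the non-deleting blocks on tail candidates other than the first. They fall into three classes.

- **Blocks with $n<n_{h_m}$.** These total less than $2n_{h_m}$ for candidate $m$.
- **Other blocks that are not long.** Fix $v=h_m$ and $n\ge n_v$. At the last such block, $V_n<(B/a_0)e^{-n/(32v)}$, and $V_n$ counts all of them. Summing over powers of two $n\ge n_v$ gives at most $2(B/a_0)e^{-n_v/(32v)}=BH_v/(16H)$. Summing over $v$ gives $B/16$.
- **Other blocks that are long.** Let $W$ be their total size. Each has $n\ge32h_m\log(1/\alpha)$. Summing $ne^{-n/(32h_m)}$ over such powers of two and over $m$ gives $\mathbb EW\le64\alpha H\log(1/\alpha)$. So $W\le64H\log(1/\alpha)$ with probability at least $1-\alpha$.

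Every requested block after a candidate's first has twice the size of the preceding, non-deleting block. Each head candidate, and the first tail candidate, requests at most $2\nu$ evaluations. The total requested, including any refused block, is therefore at most

$$
2\nu(k+1)+\sum_m(1+4n_{h_m})+\frac B8+2W .
$$

Since $\sum_m n_{h_m}=32H[\log(32/a_0)+\mathrm{Ent}]$, this is at most $5B/8+C\Phi_\gamma(k)$. That is at most $B$ when the constant in the hypothesis is large enough. So no block is refused, and the whole tail is deleted. ∎

### A.3 Proofs of Theorems 1 and 2

**Safety of the main loop.** Apply Lemma 1(a), and apply Lemma 2(a) to the $\varepsilon$-optimal candidates with $y=\mu^*+L-\lambda$. With probability at least $1-7\alpha$, the bar stays in $[\theta-1,\mu^*+L]$ and no sweep deletes an $\varepsilon$-optimal candidate.

Suppose an epoch starts with $m^*$ surviving and $b\ge\theta-1$, and its parameters satisfy Lemmas 1(b) and 2(b). It then deletes the whole tail with conditional probability at least $1-8\alpha$.

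**Theorem 1.** Let the tail be $\{m:g_m\ge\gamma\}$ and take $k=s$. Consider the first $t$ with $B_t\ge C\Phi_\gamma(s)$, for a large $C$. Since $H\ge sh$, we have $2^t\ge Cs\log(s/\delta)$. This gives

$$2^t(s+1)^3t^2\le64^t\qquad\text{and}\qquad4(s+1)\nu_t\le B_t,$$

which together are (2). It also makes $h\log t$ a small fraction of $B_t$. Both lemmas apply, so at most $s\le B_t/\nu_t$ candidates survive, and the main loop ends by this epoch.

Whichever epoch $t$ ends the loop, at most $2^t$ candidates enter the final round. With conditional probability at least $1-\alpha$, all their average residuals have absolute value below $\gamma/4$. An $\varepsilon$-optimal candidate then trails the largest average by less than $\lambda+\gamma/2$. A candidate with $g_m\ge\gamma$ trails $m^*$ by more than that. So the output is correct.

Each epoch, and the final round, costs at most $2B_t$. The total, including Init, is $O(\Phi_\gamma(s))$. The failure probability is at most $16\alpha<\delta$.

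**Theorem 2.** Let the head be the $k$ best candidates. Consider the first $t$ with $B_t\ge C[\Phi_\gamma(k)+kh\log\log(16h)]$, and put $R=B_t/h$. Then

$$R\ge Ck\,[\log(k/\delta)+\log\log(16h)].$$

Since $t=\log_2R+\log_2h$, we have $\log t=O(\log R+\log\log(16h))$. For large $C$ it follows that $256(k+1)\log(R(k+1)^3t^2/\alpha)\le R$, which is (2). The hypothesis of Lemma 1(b) follows in the same way. The procedure therefore stops by this epoch, having kept every $\varepsilon$-optimal candidate, except with probability $15\alpha$. ∎

### A.4 Proof of Theorem 3

The proofs of Lemmas 1 and 2 remain valid with the new $\lambda$ and $g_m$, because $\lambda\ge0$ and $\mu_m+L=\theta-\lambda-g_m$ still hold.

**Procedure.** Start at the first $t$ with $2^t\ge M\log(1/\alpha)$. In epoch $t$, put $B=2^t$, run Init afresh, and run Raise$(B,1)$. Nominate whichever of the following exist:

- the top member of an Init round that maximizes $y_r$;
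- the most evaluated member of the last passing probe;
- the member of the final working set of Raise, if that set is a singleton.

Evaluate each nominee $B$ times. Its *certificate* is its average minus $\rho=\sqrt{2\log(6t^2/\alpha)/B}$. Let $\beta$ be the largest certificate from all epochs so far, and call its holder the *incumbent*. Run Sweep$(B,t,B/8,\beta-\lambda)$, skipping the incumbent. Stop when one candidate remains.

**Correctness.** With probability at least $1-\alpha$, every certificate of every candidate $m$ is at most $\mu_m+L$. By Lemma 2(a) with $G=\{m^*\}$, except with probability $3\alpha$, the candidate $m^*$ can be deleted only when $\beta>\theta+\lambda$. From then on, every incumbent $m$ has $\mu_m+L>\theta+\lambda$, that is, $\Delta_m<\varepsilon$. The current incumbent always survives, so the procedure is PAC.

If $\gamma>0$, valid certificates of the other candidates are at most $\theta-\gamma$. On the same events, $m^*$ is then never deleted.

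**Cost.** Consider the first epoch with $B\ge C[\Phi_\gamma(1)+h\log\log(16h)]$. Except with conditional probability $9\alpha$, all of the following hold:

- Init returns $b\ge\theta-1$.
- The event in (I) holds for the suboptimal candidates with $y=\theta$.
- The event in (P) holds in every probe.
- None of the three events in Appendix A.1 occurs.

Every $m\ne m^*$ has $g_m\ge\gamma$. So the bound on $K_w$ in (5) holds at all stages once we add $1$ for $m^*$. Over the stages $w\le8H$, this adds $O(H\log(B/(\alpha H)))$ to the price, so these stages fit in the budget. After them the number of suboptimal members of $S$ is at most $\sum_m(4h_m/8H)^2<1$.

We claim that $m^*$ is nominated. Let $b$ be the final bar.

- If $b\le\theta$, then (4) gives $S=\{m^*\}$.
- If $b>\theta$ and some probe passed, the last passing probe raised the bar to a value above $\theta$. By (P), the suboptimal candidates received fewer than half of its evaluations. So $m^*$ received the most.
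- If $b>\theta$ and no probe passed, the maximizing round of Init had $\lceil|S|/2\rceil$ averages above $\theta+1/2$. By (I), fewer than $|S|/4$ of these belong to suboptimal candidates. This forces $|S|\le2$, with $m^*$ on top.

With probability at least $1-\alpha$, the certificate of $m^*$ is at least $\theta-2\rho\ge\theta-\gamma/2$. It is then the incumbent, and Lemma 2(b) with $k=1$ deletes all other candidates. The total cost is $O(B)$, and the total failure probability is at most $16\alpha$. ∎

## B Lower Bounds

All lower-bound instances have independent Gaussian noise with $\sigma=1$. Let $T_m$ count the evaluations of $m$. We use the following consequence of Lemma 1 of Kaufmann et al. (2016). For a procedure with boundedly many evaluations, laws $P,Q$ with constant score means $q,q'$, and any event $E$ determined by the run,

$$
\tfrac12\sum_m(q_m-q'_m)^2\,\mathbb E_PT_m\ \ge\ P(E)\log\frac1{Q(E)}-\log2.\tag{6}
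$$

### B.1 Lemma 3: statement and proof

Let $P$ have one *leader* with score mean $\lambda$, $u\ge0$ *zero candidates* with score mean $0$, and a nonempty set $F$ with score means $-g_m\in[-1,-\gamma]$. For $m\in F$, let $Q_m$ be the law obtained by making $m$ a zero candidate. Let $H^F$ and $\mathrm{Ent}^F$ be $H$ and $\mathrm{Ent}$ computed from $F$ alone.

**Lemma 3.** Suppose that under every labeling of $P$ and of each $Q_m$, a procedure deletes a zero candidate with probability at most $\delta$. Then under some labeling of $P$, with probability at least $0.55$, some member of $F$ survives the first

$$c\,H^F\Big[\log\frac{u+1}\delta+\mathrm{Ent}^F\Big]$$

evaluations.

*Proof.* Suppose that under every labeling, all of $F$ is deleted within $n$ evaluations with probability at least $0.45$. Let the procedure first permute the labels uniformly at random, and cut it off after $n$ evaluations. Let $A$ be the event that it deletes all of $F$ and no zero candidate. Then $P(A)\ge0.45-\delta\ge2/5$. Put $z_m=\mathbb E_PT_m/h_m$, and note that $g_m^2<2/h_m$.

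**The multiplicity term.** Under $Q_m$, the event $A$ implies that $m$ is the only one of the $u+1$ zero candidates to be deleted. By symmetry, $Q_m(A)\le\delta/(u+1)$. So (6) gives

$$
z_m\ge\frac25\log\frac{u+1}\delta-\log2\ \ge\ \frac15\log\frac{u+1}\delta\ \ge\ \log2.\tag{7}
$$

**The entropy term.** This step follows Aronow et al. (2026) and Yao et al. (2026). The event that $m$ is deleted with $T_m\le h_m/200$ involves only the first $\lfloor h_m/200\rfloor$ scores of $m$. By Pinsker's inequality, its probabilities under $P$ and $Q_m$ differ by at most $1/20$. Its $P$-probability is thus below $1/10$. Together with Markov's inequality and $P(A)\ge2/5$, this gives

$$
P\big(h_m/200<T_m\le10z_mh_m\big)\ge1/5.\tag{8}
$$

For each value $v$ of $h_m$ on $F$, choose a representative that minimizes $z_m$, and call the minimum $z(v)$. Fix $z\ge\log2$. Let $R$ be the set of representatives with $z_m\le z$. If it is nonempty, let $j\in R$ have the largest gap.

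For $m\in R$, change $P$ by raising $m$ to $0$ and, if $m\ne j$, raising $j$ to $-g_m$. The left side of (6) is then at most $2z$. The new law is $Q_j$ with the labels $m$ and $j$ exchanged. By symmetry, (6) and (8),

$$
Q_j\big(h_m/200<T_j\le10zh_m\big)\ge e^{-10z}/32 .
$$

The numbers $h_m$, $m\in R$, are distinct powers of two, so any number lies in at most $1+\log_2(2000z)$ of these intervals. Hence $|R|\le e^{Cz}$.

The $i$-th smallest $z(v)$ is therefore at least $\max\{\log2,(\log i)/C\}$. It follows that $\sum_ve^{-(2C+1)z(v)}\le\sum_i1/(2i^2)<1$. Gibbs' inequality now gives

$$
H^F\mathrm{Ent}^F\le(2C+1)\sum_{m\in F}h_m\,z(h_m)\le(2C+1)\,n .
$$

Also $n\ge\sum_{m\in F}h_mz_m$. Combining this with (7) proves the lemma. ∎

### B.2 Proof of Theorem 4

The law $P$ is realized by giving the leader value $\lambda+L$ and bias $-L$, and every other candidate value $-L-g_m$ and bias $+L$. Here $g_m=0$ for zero candidates. The excess gaps of the non-leaders are then the numbers $g_m$.

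All candidates outside $F$ have $h_m=h$. The bound on the entropy of a two-part mixture therefore gives

$$
H\,\mathrm{Ent}\le H^F\mathrm{Ent}^F+H\log2.\tag{9}
$$

**Part (a).** Among the $s-1$ non-leaders with truncated gap $\gamma$, make $u=\lceil s/2\rceil-1$ of them zero candidates, and give the other $\lfloor s/2\rfloor$ excess gap $\gamma$. All other excess gaps are as prescribed. Then $H^F\ge H/3$.

Each of $P$ and $Q_m$ also arises from a second instance. In it, the leader has value $L+\varepsilon$ and bias $+L$, and all others have bias $-L$. Every zero candidate then has value $L$ and is $\varepsilon$-optimal. So a safe procedure satisfies the hypothesis of Lemma 3.

Except with probability $\delta$, the procedure deletes all of $F$ before it stops. Lemma 3 and (9) give the claim, since $0.55-\delta>1/2$.

**Part (b).** Now $\lambda=2L-\varepsilon$. Take $u=0$, so that $H^F\ge H/2$. Perturb $Q_m$ by giving $m$ score mean $\xi>0$. This law arises when $m$ has value $L+\xi$ and all others have bias $+L$, hence values at most $L-\varepsilon$. Then $m$ is the only $\varepsilon$-optimal candidate, so it is deleted with probability at most $\delta$.

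Let $\xi\downarrow0$ at each finite horizon, and then let the horizon grow. The same bound holds under $Q_m$, so Lemma 3 applies. Under $P$ the leader is the only $\varepsilon$-optimal candidate. Except with probability $\delta$, reaching one survivor thus requires deleting all of $F$. Conclude with (9). ∎

### B.3 Proof of Theorem 5

**Part (a).** Use the values of Appendix B.2 with $u=k-1$. By the second instance described there, the leader and all zero candidates survive with probability at least $1-\delta$. Reaching width $k$ then requires deleting all of $F$. Lemma 3 gives the lower bound $cH^F[\log(k/\delta)+\mathrm{Ent}^F]$.

We have $H=H^F+kh$ and $\log(k/\delta)\le2\log(1/\delta)$. By (9), it remains to find a bias that forces $ckh\log(1/\delta)$ evaluations. The larger of the two lower bounds is then at least $c\,\Phi_\gamma(k)$.

Let $m_0$ have excess gap $\gamma$, and put $n_0=\lfloor\log(1/\delta)/(3\gamma^2)\rfloor$. Turn the $k-1$ zero candidates into *decoys*. A decoy has score mean $-\gamma$ for its first $n_0$ evaluations and $0$ afterwards. Its value is $-L$ and $\gamma\le2L$, so this is admissible.

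Compare this law with the one in which a given decoy has score mean $0$ throughout. The latter arises with that decoy at value $L$, the leader at value $L+\varepsilon$, and all other values unchanged. There the decoy is $\varepsilon$-optimal, so it is deleted with probability at most $\delta$. The likelihood ratio involves only $n_0$ scores and has second moment $e^{n_0\gamma^2}\le\delta^{-1/3}$. By Cauchy–Schwarz, the decoy is deleted in the actual run with probability at most $\delta^{1/3}$.

The same argument bounds the probability that $m_0$ is deleted after at most $n_0$ evaluations of it. The leader is deleted with probability at most $\delta$. So, except with probability $k\delta^{1/3}+\delta<1/4$, reaching width $k$ requires an $(n_0+1)$-th evaluation of $m_0$.

Place $m_0$ uniformly among the $k$ labels it shares with the decoys. In a reference run, let all $k$ labels behave as decoys, and list them in the order in which they receive an $(n_0+1)$-th evaluation. Using the same noise, the two runs agree until $m_0$ receives that evaluation.

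The reference run is independent of the label of $m_0$. So that label is among the first $\lfloor k/4\rfloor$ in the list with probability at most $1/4$. With probability at least $1/2$, the cost of reaching width $k$ is therefore at least

$$
\frac k4(n_0+1)\ge\frac{k\log(1/\delta)}{12\gamma^2}.
$$

Some fixed labeling attains this probability.

**Part (b).** In round $t=1,2,\dots$, evaluate every candidate $2^t$ times. Take the candidates with the highest and lowest averages, and evaluate each of them $n=M2^t$ more times. If the first new average exceeds the second by more than

$$\lambda+2\sqrt{\log(2t^2/\delta)/n},$$

delete the second candidate and stop. Under Assumption 1, round $t$ deletes an $\varepsilon$-optimal candidate with probability at most $\delta/(2t^2)$. So the procedure is safe.

Under fixed bias, the largest and smallest score means differ by at least $\lambda+\gamma$. Once $2^t\ge Ch\log M$, the means of the chosen pair differ by at least $\lambda+\gamma/2$ with probability at least $0.9$. Once also $M2^t\ge Ch\log(2t^2/\delta)$, such a pair produces a deletion with probability at least $0.9$.

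The first round meeting both conditions costs $Ch\log(1/\delta)+O_{M,h}(1)$. From then on, costs double while each round fails with conditional probability at most $0.2$. The expectation bound follows. ∎

### B.4 Proof of Proposition 6

Take values $(\Delta,0)$ and biases $(-L,+L)$. The same scores arise from values $(\Delta-2L,\,2L)$ and biases $(+L,-L)$. In this second instance, the first value exceeds the second by $\Delta-4L$.

If $\Delta\le4L+\varepsilon$, the second candidate is $\varepsilon$-optimal there, so a safe procedure deletes it with probability at most $\delta$. If $\Delta<4L-\varepsilon$, it is the only $\varepsilon$-optimal candidate there, so the same holds for a PAC procedure. ∎
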